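\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xinit}{x_{\mathrm{init}}}

\title{A Short Analysis of a Parameter-Free\\ Accelerated Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Marumo's theorem that a parameter-free quasi-Newton method reaches an $\eps$-stationary point of a nonconvex function on $\R^d$ after $O(d^{1/4}\eps^{-13/8})$ gradient evaluations, provided that the gradient and Hessian are Lipschitz continuous. The algorithm, the assumptions, and the admissible parameters are unchanged, and the explicit bound is slightly smaller. The proof rests on two telescoping sums. One compares each step with a multiple of the next step. The other uses the fact that the Powell-symmetric-Broyden (PSB) correction is an orthogonal projection.
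\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\[
  \min_{x\in\R^d}\ f(x)
\]
for a twice differentiable, possibly nonconvex function $f$ with $\inf f>-\infty$. The following smoothness condition is in force in every statement.

\begin{assumption}\label{asm}
There are $L,M>0$ such that, for all $x,y\in\R^d$,
\[
  \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad
  \|\nabla^2 f(x)-\nabla^2 f(y)\|_{\op}\le M\|x-y\|.
\]
\end{assumption}

A point $x$ is $\eps$-stationary if $\|\nabla f(x)\|\le\eps$. Jiang, Mokhtari, and Patitucci~\cite{JMP} showed that a quasi-Newton method tuned with $L$, $M$, and $\inf f$ finds such a point with $O(d^{1/4}\eps^{-13/8})$ gradients. Marumo~\cite{Mar} obtained the same order without using these quantities or $\eps$. Marumo's method combines momentum, a quartic regularizer, and a scaled PSB update. Its analysis follows a potential that couples the objective value with a regularized Hessian error, together with the $4/3$ power of the norm of a running gradient average.

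We prove the main theorem of \cite{Mar} (Theorem~4.6 there) and its corollary without these two devices. The results are Theorem~\ref{thm:main} and Corollary~\ref{cor:doubling}.
\begin{itemize}
\item They concern the same algorithm, with inexact subproblem solutions and the full range of parameters.
\item They bound the mean of the gradient norms at the candidate outputs, and hence the minimum. Two coefficients drop, from $1$ to $1/2$ and from $5/2$ to $7/3$, and the others are unchanged.
\item The proofs use only elementary calculus and linear algebra. No lemma is imported.
\end{itemize}

Two observations shorten the argument. First, the condition that defines a step can be tested against an arbitrary vector by completing a square. If that vector is a suitable multiple of the next step, the resulting inequalities telescope. Second, the matrix error is best measured against the mean Hessian along the current step. The PSB correction then projects the error exactly, and the scaling is handled by one application of the Cauchy--Schwarz inequality.

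\paragraph{Notation.}
Vectors carry the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The spectral and Frobenius norms of a matrix are $\|\cdot\|_{\op}$ and $\|\cdot\|_{\F}$, and $\|A\|_{\F}^2\le d\|A\|_{\op}^2$ for $A\in\R^{d\times d}$. We write $g_n:=\nabla f(x_n)$ for the gradient at an iterate, and $\Delta:=f(\xinit)-\inf f$ for the gap at the starting point.

\section{Related work}
We place the theorem in context and record where each ingredient of the proof comes from.

\paragraph{Complexity bounds.}
Under Assumption~\ref{asm}, the dimension-free bound $\tilde O(\eps^{-7/4})$ is due to Carmon et al.~\cite{CDHS}. The logarithm was removed in \cite{LL}, and a parameter-free version appears in \cite{MT24}. If a Hessian is charged as $d$ gradients, methods that reuse Hessians have cost $O(d+d^{1/3}\eps^{-3/2})$ \cite{CLLZ}; see also \cite{ABSZ}. These results and \cite{JMP} concern other algorithms. The only earlier proof that we know of the theorem studied here is the one in \cite{Mar}.

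\paragraph{Higher-order regularization.}
The algorithm and its parameter schedule are Marumo's. So are the two identities that open the proof of Lemma~\ref{lem:step}, and the insight that a quartic regularizer produces exactly the error term that the PSB update controls \cite[Remark~4.4]{Mar}. Marumo and Takeda~\cite{MT26} later applied higher-order regularization to several other methods. As they do, we absorb lower powers of the step length into the regularizer one step at a time.

\paragraph{Online learning.}
Comparing the steps with a vector of fixed length opposite to the averaged gradient is the idea behind the online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona~\cite{CMO}. It is also used in \cite{JMP}, where the secant residuals are bounded over the whole run by a separate argument, as they are here. Our Lemma~\ref{lem:step} is an inexact, discounted form of the be-the-leader argument~\cite{KV}. For the link between momentum and discounted follow-the-regularized-leader, see \cite{AZKD}.

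\paragraph{The PSB update.}
The unscaled update is due to Powell~\cite{Pow}. Its projection identity is a classical tool of local convergence theory \cite{BDM,DM}. We use this identity to obtain a global bound for the scaled update.

\section{The algorithm and its update rules}
Algorithm~\ref{alg} is \cite[Algorithm~3.1]{Mar} with parameters held fixed during a run, as in the main theorem there. We number the $N:=KT$ steps consecutively and omit the stopping test, which does not affect the iterates. The condition $\kappa>d^{1/5}$ gives $K\ge1$ and $\theta,q\in(0,1)$.

\begin{algorithm}[ht]
\caption{Marumo's accelerated quasi-Newton method}\label{alg}
\begin{algorithmic}[1]
\Require $\xinit\in\R^d$, an integer $T\ge1$, $\kappa>d^{1/5}$, and $\sigma,\delta>0$
\State $x_0\gets\xinit$,\quad $B_0\gets0$,\quad $K\gets\lfloor\kappa\rfloor$,\quad $\theta\gets d/\kappa^5$,\quad $q\gets(1-\theta)/(1+\theta)$
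\For{$t=0,\dots,T-1$}
  \For{$k=0,\dots,K-1$}
    \State $n\gets tK+k$,\quad $h_n\gets\frac1{k+1}\sum_{i=0}^k(2i+1)g_{tK+i}$
    \State choose $s_n$ with $\bigl\|g_n+h_n+B_ns_n+\sigma\|s_n\|^2s_n\bigr\|\le\delta\|s_n\|$\label{line:step}
    \State $x_{n+1}\gets x_n+s_n$,\quad $r_n\gets g_{n+1}-g_n-B_ns_n$
    \State $B_{n+1}\gets q\Bigl(B_n+\frac{r_ns_n^\top+s_nr_n^\top}{\|s_n\|^2}-\frac{\ip{r_n}{s_n}}{\|s_n\|^4}s_ns_n^\top\Bigr)$\label{line:psb}
  \EndFor
  \State $\bar x^t\gets\frac1{K(K+1)}\bigl(\sum_{i=0}^{K-1}(2i+1)x_{tK+i}+Kx_{tK+K}\bigr)$;\quad evaluate $\nabla f(\bar x^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The vector on the left of Line~\ref{line:step} is the gradient at $s_n$ of the model
\[
  m_n(s):=\ip{g_n+h_n}{s}+\tfrac12\ip{B_ns}{s}+\tfrac\sigma4\|s\|^4 .
\]
This model is coercive, so an admissible step exists. Define the relative residual
\[
  \rho_n:=\|r_n\|/\|s_n\|.
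\]
If $s_n=0$, then $r_n=0$, and we read $\rho_n$ and both fractions in Line~\ref{line:psb} as zero.

\subsection{The update of the iterate}\label{sec:step}
Fix an outer iteration $t$ and subtract $tK$ from all indices, so that its iterates are $x_0,\dots,x_K$. The weights $\alpha_i:=\frac{2i+1}{K(K+1)}$ for $i<K$ and $\alpha_K:=\frac1{K+1}$ sum to one. Put
\[
  \bar x:=\bar x^t=\sum_{i=0}^K\alpha_ix_i,\qquad \bar g:=\sum_{i=0}^K\alpha_ig_i .
\]
The left side of the next inequality is twice the trapezoidal estimate of $f(x_K)-f(x_0)$.

\begin{lemma}\label{lem:step}
For every $u\in\R^d$,
\[
  \sum_{k=0}^{K-1}\ip{g_k+g_{k+1}}{s_k}
  \le (K+1)\ip{\bar g}{u}+\frac\sigma4\|u\|^4
  +\sum_{k=0}^{K-1}\Bigl(\frac{\rho_k^2+\delta^2}{\sigma}-\frac{\sigma}{4\kappa}\|s_k\|^4\Bigr).
\]
\end{lemma}

\begin{proof}
Let $p_k:=h_k+g_{k+1}$, $p_{-1}:=0$, and $\beta_k:=k/(k+1)$. Then $p_{K-1}=(K+1)\bar g$, and the definitions of $h_k$ and $r_k$ give
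\begin{equation}\label{eq:ids}
  p_k-\beta_kp_{k-1}=g_k+g_{k+1},\qquad
  p_k+\sigma\|s_k\|^2s_k=\nabla m_k(s_k)+r_k .
\end{equation}
The last vector has norm at most $(\rho_k+\delta)\|s_k\|$. Hence, for any $v\in\R^d$,
\begin{align}
  \ip{p_k}{s_k-v}
  &\le(\rho_k+\delta)\|s_k\|\,\|s_k-v\|-\sigma\|s_k\|^2\ip{s_k}{s_k-v}\notag\\
  &\le\frac{(\rho_k+\delta)^2}{2\sigma}+\frac\sigma2\|s_k\|^2\bigl(\|s_k-v\|^2-2\ip{s_k}{s_k-v}\bigr)\notag\\
  &=\frac{(\rho_k+\delta)^2}{2\sigma}+\frac\sigma2\|s_k\|^2\bigl(\|v\|^2-\|s_k\|^2\bigr)\notag\\
  &\le\frac{\rho_k^2+\delta^2}{\sigma}+\frac\sigma4\bigl(\|v\|^4-\|s_k\|^4\bigr),\label{eq:test}
\end{align}
where the second and fourth lines use $2ab\le a^2+b^2$.

Take $v_k:=\beta_{k+1}s_{k+1}$ for $k<K-1$ and $v_{K-1}:=u$. By \eqref{eq:ids}, \eqref{eq:test}, and $\beta_0=0$,
\begin{align*}
  \sum_{k=0}^{K-1}\ip{g_k+g_{k+1}}{s_k}-\ip{p_{K-1}}{u}
  &=\sum_{k=0}^{K-1}\ip{p_k}{s_k-v_k}\\
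  &\le\frac\sigma4\|u\|^4+\sum_{k=0}^{K-1}\Bigl(\frac{\rho_k^2+\delta^2}{\sigma}-\frac\sigma4(1-\beta_k^4)\|s_k\|^4\Bigr).
\end{align*}
It remains to note that $1-\beta_k^4\ge1-\beta_k=1/(k+1)\ge1/\kappa$.
\end{proof}

\subsection{The update of the matrix}
We return to the global numbering and bound the residuals of the entire run at once.

\begin{lemma}\label{lem:psb}
Whatever the steps $s_0,\dots,s_{N-1}$ are,
\[
  \sum_{n=0}^{N-1}\rho_n^2\le dL^2+\sum_{n=0}^{N-1}\Bigl(\theta dL^2+\frac{dM^2}{4\theta}\|s_n\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
Set $s_N:=0$. For $0\le n\le N$, define the symmetric matrices
\[
  G_n:=\int_0^1\nabla^2f(x_n+\tau s_n)\,\mathrm d\tau,\qquad E_n:=B_n-G_n .
\]
We have $\|G_n\|_{\op}\le L$. Comparing both $G_n$ and $G_{n+1}$ with $\nabla^2f(x_{n+1})$ shows that $\|G_{n+1}-G_n\|_{\op}\le\frac M2(\|s_n\|+\|s_{n+1}\|)$. Therefore
\begin{equation}\label{eq:G}
  \|G_n\|_{\F}^2\le dL^2,\qquad
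  \|G_{n+1}-G_n\|_{\F}^2\le\frac{dM^2}2\bigl(\|s_n\|^2+\|s_{n+1}\|^2\bigr).
\end{equation}

Fix $n<N$. Let $w:=s_n/\|s_n\|$, or $w:=0$ if $s_n=0$, and let $P:=I-ww^\top$. Since $g_{n+1}-g_n=G_ns_n$, we have $r_n=-E_ns_n$. Line~\ref{line:psb} thus reads
\[
  B_{n+1}=q\bigl(B_n-E_nww^\top-ww^\top E_n+ww^\top E_nww^\top\bigr)=q(G_n+X_n),
  \qquad X_n:=PE_nP .
\]
Because $P$ is an orthogonal projector,
\begin{equation}\label{eq:proj}
  \|X_n\|_{\F}^2\le\|E_nP\|_{\F}^2=\|E_n\|_{\F}^2-\|E_nw\|^2=\|E_n\|_{\F}^2-\rho_n^2 .
\end{equation}

Next, $E_{n+1}=qX_n-(G_{n+1}-qG_n)$. The Cauchy--Schwarz inequality in the form $(qa+b)^2\le a^2+b^2/(1-q^2)$, with $q=\frac{1-\theta}{1+\theta}$, gives
\begin{align}
  \|E_{n+1}\|_{\F}^2-\|X_n\|_{\F}^2
  &\le\frac{\|G_{n+1}-qG_n\|_{\F}^2}{1-q^2}
  =\frac{\|(G_{n+1}-G_n)+\theta(G_{n+1}+G_n)\|_{\F}^2}{4\theta}\notag\\
  &\le\frac{dM^2}{8\theta}\bigl(\|s_n\|^2+\|s_{n+1}\|^2\bigr)
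  +\frac{\|G_{n+1}\|_{\F}^2-\|G_n\|_{\F}^2}{2}+\theta dL^2 .\label{eq:drift}
\end{align}
In the last line we expanded the square and used \eqref{eq:G}. Now add \eqref{eq:proj} and \eqref{eq:drift}, and sum over $n<N$. Since $E_0=-G_0$, the telescoping terms contribute
\[
  \|E_0\|_{\F}^2-\|E_N\|_{\F}^2+\frac{\|G_N\|_{\F}^2-\|G_0\|_{\F}^2}{2}
  \le\frac{\|G_0\|_{\F}^2+\|G_N\|_{\F}^2}{2}\le dL^2
\]
to the bound on $\sum_n\rho_n^2$. Each $\|s_n\|^2$ occurs at most twice, and the claim follows.
\end{proof}

\subsection{Comparison with the original analysis}
Table~\ref{tab} lists what replaces each part of the proof in \cite{Mar}. Its last two rows refer to the next section. An intermediate lemma of \cite{Mar} also lets the parameters vary during a run. The main theorem does not use that freedom, but Appendix~\ref{app} shows that our argument covers it too.

\begin{table}[ht]
\centering\small
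\caption{The two proofs. Lemma numbers refer to the paper named in the column heading.}\label{tab}
\begin{tabular}{@{}lp{0.43\textwidth}p{0.34\textwidth}@{}}
\toprule
 & Marumo~\cite{Mar} & This paper\\
\midrule
Momentum & $4/3$ powers of all running averages and three weighted AM--GM estimates (Lemmas 4.1, 4.3) & Each step is tested against the next (Lemma~\ref{lem:step})\\[2pt]
Matrix error & A regularized potential, and an auxiliary minimization solved by the Sherman--Morrison formula (Lemmas 3.2, 3.3) & A projection and Cauchy--Schwarz (Lemma~\ref{lem:psb})\\[2pt]
Averaging & A cited inequality and evaluation of a weighted double sum (Lemma 4.2) & Distances to the midpoint of the path (Lemma~\ref{lem:taylor})\\[2pt]
Step lengths & Comparison of $\ell_2$, $\ell_3$, and $\ell_4$ norms, then maximization of a quartic (Lemmas 4.1, 4.3) & A scalar inequality for each step (Lemma~\ref{lem:general})\\
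\bottomrule
\end{tabular}
\end{table}

\section{Complexity analysis}

\subsection{One outer iteration}
We use the local numbering of Section~\ref{sec:step}. Our aim is the following estimate, in which the length $R$ is a parameter of the analysis only.

\begin{lemma}\label{lem:outer}
For every $R>0$,
\begin{align*}
  \kappa R\|\nabla f(\bar x)\|
  &\le2\bigl(f(x_0)-f(x_K)\bigr)+\frac\sigma4R^4\\
  &\quad+\sum_{k=0}^{K-1}\Bigl(\frac{\rho_k^2+\delta^2}{\sigma}+\frac{M\kappa^2R}{8}\|s_k\|^2+\frac M6\|s_k\|^3-\frac\sigma{4\kappa}\|s_k\|^4\Bigr).
\end{align*}
\end{lemma}

We need the error of the trapezoidal rule and the error of averaging gradients. Both bounds are known; see \cite[Lemmas~3.1 and~3.2]{MT24} and \cite[Lemma~4.2]{Mar}. Our proof of the second uses the centering trick behind Popoviciu's variance inequality, and so needs no computation with the weights.

\begin{lemma}\label{lem:taylor}
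We have
\begin{align}
  2\bigl(f(x_{k+1})-f(x_k)\bigr)&\le\ip{g_k+g_{k+1}}{s_k}+\frac M6\|s_k\|^3\qquad(0\le k<K),\label{eq:trap}\\
  \|\bar g-\nabla f(\bar x)\|&\le\frac{MK}8\sum_{k=0}^{K-1}\|s_k\|^2.\label{eq:avg}
\end{align}
\end{lemma}

\begin{proof}
Let $\varphi(\tau):=f(x_k+\tau s_k)$, so that $\varphi''$ is $M\|s_k\|^3$-Lipschitz. Integration by parts proves \eqref{eq:trap}:
\[
  \varphi(1)-\varphi(0)-\frac{\varphi'(0)+\varphi'(1)}2
  =\int_0^1\bigl(\tfrac12-\tau\bigr)\bigl(\varphi''(\tau)-\varphi''(\tfrac12)\bigr)\,\mathrm d\tau
  \le\frac M{12}\|s_k\|^3 .
\]

The polygonal path through $x_0,\dots,x_K$ has length $\ell:=\sum_k\|s_k\|$. If $z$ is the point halfway along it, then $\|x_i-z\|\le\ell/2$ for all $i$. Expand each $g_i$ to first order at $\bar x$. The remainders have norm at most $\frac M2\|x_i-\bar x\|^2$, and the linear terms cancel in $\bar g$. Since $\bar x$ minimizes $y\mapsto\sum_i\alpha_i\|x_i-y\|^2$,
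\[
  \|\bar g-\nabla f(\bar x)\|\le\frac M2\sum_{i=0}^K\alpha_i\|x_i-\bar x\|^2
  \le\frac M2\sum_{i=0}^K\alpha_i\|x_i-z\|^2\le\frac M8\ell^2 .
\]
Now \eqref{eq:avg} follows from $\ell^2\le K\sum_k\|s_k\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Choose $u$ with $\|u\|=R$ and $\ip{\bar g}{u}=-R\|\bar g\|$. By \eqref{eq:avg} and $K\le\kappa<K+1$,
\[
  (K+1)\ip{\bar g}{u}\le-\kappa R\|\bar g\|\le-\kappa R\|\nabla f(\bar x)\|+\frac{M\kappa^2R}8\sum_{k=0}^{K-1}\|s_k\|^2 .
\]
Sum \eqref{eq:trap} over $k$ and apply Lemma~\ref{lem:step} with this $u$.
\end{proof}

\subsection{A bound for arbitrary parameters}
Adding the outer iterations and choosing $R$ eliminates the residuals and the step lengths.

\begin{lemma}\label{lem:general}
For all admissible inputs of Algorithm~\ref{alg},
\[
  \frac1T\sum_{t=0}^{T-1}\|\nabla f(\bar x^t)\|
  \le\frac1M\Bigl(\frac{\sigma\Delta}{\kappa^4T}+\frac{dL^2}{2\kappa^4T}+\frac{d^2L^2}{2\kappa^8}+\frac{\delta^2}{2\kappa^3}+\frac{7M^4\kappa^8}{3\sigma^2}\Bigr).
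\]
\end{lemma}

\begin{proof}
Sum Lemma~\ref{lem:outer} over $t$. The objective values telescope, and Lemma~\ref{lem:psb} bounds the residuals. With $\theta=d/\kappa^5$, we obtain
\begin{equation}\label{eq:total}
  \kappa R\sum_{t=0}^{T-1}\|\nabla f(\bar x^t)\|
  \le2\Delta+\frac{dL^2}\sigma+\frac{\sigma R^4T}4
  +\sum_{n=0}^{N-1}\Bigl(\frac{d^2L^2}{\sigma\kappa^5}+\frac{\delta^2}\sigma+\psi(\|s_n\|)\Bigr),
\end{equation}
where
\[
  \psi(a):=\Bigl(\frac{M^2\kappa^5}{4\sigma}+\frac{M\kappa^2R}8\Bigr)a^2+\frac M6a^3-\frac\sigma{4\kappa}a^4 .
\]
Take $R:=2M\kappa^3/\sigma$, which makes the two coefficients of $a^2$ equal, and substitute $M=\sigma R/(2\kappa^3)$ in $\psi$. For $a\ge0$, the inequalities $\kappa\ge1$ and $2Ra^3\le R^2a^2+a^4$ give
\[
  \frac{24\kappa}\sigma\psi(a)=3R^2a^2+\frac{2Ra^3}{\kappa^2}-6a^4
  \le4R^2a^2-5a^4\le R^4-(R^2-2a^2)^2\le R^4 .
\]
Since $N\le\kappa T$, the right side of \eqref{eq:total} is therefore at most
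\[
  2\Delta+\frac{dL^2}\sigma+T\Bigl(\frac{d^2L^2}{\sigma\kappa^4}+\frac{\kappa\delta^2}\sigma+\frac{7\sigma R^4}{24}\Bigr).
\]
Divide by $\kappa RT=2M\kappa^4T/\sigma$.
\end{proof}

\subsection{Oracle complexity}
Fix $c_\kappa>d^{1/5}$ and $c_\sigma,c_\delta>0$. For a run of $T$ outer iterations, the schedule of \cite{Mar} is
\begin{equation}\label{eq:schedule}
  \kappa=c_\kappa T^{1/12},\qquad\sigma=c_\sigma T^{2/3},\qquad\delta=c_\delta T^{-5/24}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, and put
\[
  C:=\frac1M\Bigl(\frac{\Delta c_\sigma}{c_\kappa^4}+\frac{d^2L^2}{2c_\kappa^8}+\frac{c_\delta^2}{2c_\kappa^3}+\frac{7M^4c_\kappa^8}{3c_\sigma^2}\Bigr).
\]
For every $T\ge1$, Algorithm~\ref{alg} with the parameters \eqref{eq:schedule} satisfies
\begin{equation}\label{eq:rate}
  \min_{0\le t<T}\|\nabla f(\bar x^t)\|
  \le\frac1T\sum_{t=0}^{T-1}\|\nabla f(\bar x^t)\|
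  \le\frac C{T^{2/3}}+\frac{dL^2}{2Mc_\kappa^4T^{4/3}} .
\end{equation}
Consequently, for every $\eps>0$ and a suitable $T$, it finds an $\eps$-stationary point using
\begin{equation}\label{eq:cost}
  O\biggl(c_\kappa+c_\kappa\Bigl(\frac C\eps\Bigr)^{13/8}+c_\kappa\Bigl(\frac{dL^2}{Mc_\kappa^4\eps}\Bigr)^{13/16}\biggr)
\end{equation}
gradient evaluations. The implied constant is absolute.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:rate} is Lemma~\ref{lem:general} with the values \eqref{eq:schedule}. Each of the two terms on its right side is at most $\eps/2$ when
\[
  T\ge T_\eps:=\biggl\lceil\max\Bigl\{\Bigl(\frac{2C}\eps\Bigr)^{3/2},\Bigl(\frac{dL^2}{Mc_\kappa^4\eps}\Bigr)^{3/4}\Bigr\}\biggr\rceil .
\]
A run evaluates $1+KT+T\le3c_\kappa T^{13/12}$ gradients. For $T=T_\eps$, this is bounded by \eqref{eq:cost}.
\end{proof}

The constant in \cite[Theorem~4.6]{Mar} is $C$ with its second and fourth coefficients raised to $1$ and $5/2$, so that theorem follows. The first term in \eqref{eq:cost} only accounts for rounding $T$ up to an integer. It is left implicit in \cite{Mar} and is absorbed by the second term once $\eps\le C$.

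As in \cite{Mar}, doubling removes the need to choose $T$.

\begin{corollary}\label{cor:doubling}
Run Algorithm~\ref{alg} with \eqref{eq:schedule} for $T=1,2,4,\dots$, starting each run at any point whose objective value is at most $f(\xinit)$. Then an $\eps$-stationary point is found within the number of gradient evaluations in \eqref{eq:cost}. In particular, let
\[
  c_\kappa=\Theta(d^{1/4}),\qquad c_\sigma=\Theta(d),\qquad c_\delta=\Theta(d^{3/8}),
\]
with $c_\kappa>d^{1/5}$; one choice is $(2d^{1/4},d,d^{3/8})$. The method then uses none of $L$, $M$, $\Delta$, and $\eps$. For $0<\eps\le1$, its cost is $O(d^{1/4}\eps^{-13/8})$, with a constant that depends only on $L$, $M$, and $\Delta$.
\end{corollary}

\begin{proof}
Every run starts with a gap of at most $\Delta$. Hence the first run with $T\ge T_\eps$ succeeds, and it has $T<2T_\eps$. The bounds $3c_\kappa T^{13/12}$ on the costs of the runs grow geometrically, so the total is $O(c_\kappa T_\eps^{13/12})$. For the stated constants, $C=\Theta\bigl((\Delta+L^2+1)/M+M^3\bigr)$ and $d/c_\kappa^4=\Theta(1)$.
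\end{proof}

The doubling scheme of \cite{Mar} restarts at the best point observed, which adds at most one function evaluation per gradient evaluation. Restarting at $\xinit$, as in \cite{MT26}, needs no function values.

The tuned bound of \cite{Mar} follows as well. Take
\[
  c_\kappa=\Theta\biggl(\frac{(dL)^{1/4}}{(M\sqrt\Delta)^{1/6}}\biggr),\qquad
  c_\sigma=\Theta\biggl(\frac{dLM^{2/3}}{\Delta^{2/3}}\biggr),\qquad
  c_\delta=\Theta\bigl((dL)^{3/8}(M\sqrt\Delta)^{5/12}\bigr),
\]
again subject to $c_\kappa>d^{1/5}$. All four terms of $C$ are then of order $M^{1/3}\Delta^{2/3}$, and the leading term of \eqref{eq:cost} is of order $(dL)^{1/4}M^{3/8}\Delta\,\eps^{-13/8}$.

\section{Discussion}
The two update rules are analyzed independently. Lemma~\ref{lem:step} does not use how the matrices are produced, and Lemma~\ref{lem:psb} does not use how the steps are chosen. The dimension and the constant $L$ enter the bound only through the latter. Theorem~\ref{thm:main} therefore holds for any rule that produces symmetric matrices satisfying the inequality of Lemma~\ref{lem:psb} without extra oracle calls. This gives a single sufficient condition to test for cheaper updates, such as the limited-memory variant asked for in \cite{Mar}.

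Our contribution is the proof. The exponents, the order of the dependence on $L$, $M$, and $\Delta$, and the cost of solving the subproblems are those of \cite{Mar}.

\appendix
\section{Nondecreasing parameters}\label{app}
This appendix is not used above. It recovers \cite[Lemma~4.5]{Mar}, in which outer iteration $t$ has its own parameters $(\kappa_t,\sigma_t,\delta_t)$, with $\kappa_t$ and $\sigma_t$ nondecreasing.

Let $N$ be the total number of steps. Write $\sigma_{(n)}$ and $\theta_{(n)}$ for the values in force at step $n$, repeating the last values for $n=N$. In the notation of the proof of Lemma~\ref{lem:psb}, put
\[
  b_n:=\tfrac12\bigl(dL^2-\|G_n\|_{\F}^2\bigr)\ge0,\qquad
  V_n:=\|E_n\|_{\F}^2+b_n,\qquad W_n:=\|X_n\|_{\F}^2+b_n .
\]
Then $V_0\le dL^2$, and \eqref{eq:proj} and \eqref{eq:drift} become
\[
  \rho_n^2\le V_n-W_n,\qquad
  V_{n+1}\le W_n+\theta_{(n)}dL^2+\frac{dM^2}{8\theta_{(n)}}\bigl(\|s_n\|^2+\|s_{n+1}\|^2\bigr).
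\]
Divide the first inequality by $\sigma_{(n)}$ and the second by $\sigma_{(n+1)}$, add them, and sum over $n$. Since $V_n,W_n\ge0$, $\sigma_{(n+1)}\ge\sigma_{(n)}$, and $\theta_{(n+1)}\le\theta_{(n)}$, we get
\[
  \sum_{n=0}^{N-1}\frac{\rho_n^2}{\sigma_{(n)}}
  \le\frac{dL^2}{\sigma_0}+\sum_{n=0}^{N-1}\frac1{\sigma_{(n)}}\Bigl(\theta_{(n)}dL^2+\frac{dM^2}{4\theta_{(n)}}\|s_n\|^2\Bigr).
\]
Use this in place of Lemma~\ref{lem:psb} in the proof of Lemma~\ref{lem:general}, with $R=2M\kappa_t^3/\sigma_t$ in outer iteration $t$. The result is
\[
  \sum_{t=0}^{T-1}\frac{M\kappa_t^4}{\sigma_t}\|\nabla f(\bar x^t)\|
  \le\Delta+\frac{dL^2}{2\sigma_0}
  +\sum_{t=0}^{T-1}\Bigl(\frac{d^2L^2}{2\sigma_t\kappa_t^4}+\frac{\delta_t^2\kappa_t}{2\sigma_t}+\frac{7M^4\kappa_t^{12}}{3\sigma_t^3}\Bigr),
\]
which implies the cited lemma.

\end{document}
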